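# Fewer Resamples, Better Coverage: Statistical Bootstrapping in Tabular Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap intervals for the direct method are computed from a finite number $b$ of resamples, usually chosen as large as one can afford. We show that in tabular problems $b$ determines the order of the coverage error. With $n$ logged transitions and $b\le cn/\log n$, the two-sided percentile interval has coverage error $O(1/n)$ in every finite, covered, nondegenerate MDP. The known guarantee is $O(n^{-1/2})$, and the classical route to $1/n$ needs Cramér's condition, which such data never satisfy. The restriction on $b$ is sharp. In every such MDP with rational parameters, and at all but a discrete set of confidence levels, the error becomes polynomially larger once $b\ge Cn/\log n$, and reaches order $n^{-1/2}$ once $b\ge n$. The form of the interval also matters: the uniform $1/n$ guarantee fails for the reflected interval.

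## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from data logged under other policies. When the estimate informs a deployment decision, it should come with a confidence interval whose coverage is close to the advertised level.

A simple approach is to bootstrap the direct method (DM), which evaluates the policy in the empirical MDP [7]. Kostrikov and Nachum [11] justify this under a data coverage assumption. They state a coverage error of order $n^{-1/2}$ and remark that refinements such as BCa and ABC [3] can improve it.

Their assumption confines the target policy to finitely many state-action pairs. If rewards also take finitely many values, as in their Frozen Lake experiment, the dataset is a vector of counts. The standard theory of higher-order accuracy [6] excludes such data, and BCa and ABC need not improve the rate (Section 5).

The algorithm of [11] also has an input that its guarantee never mentions: the number of resamples $b$. In this paper we ask how the coverage error depends on $b$. For continuous data it hardly does [5]. For tabular DM we find a transition at $b\asymp n/\log n$. Below it, the plain percentile interval has error $O(1/n)$, with no added noise and no arithmetic condition on the MDP. Above it, this accuracy is lost, so the ideal bootstrap, with infinitely many resamples, is less accurate than its Monte Carlo approximation.

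## 2 Background

We use the setting of [11]. An MDP has discount $\gamma<1$, and a target policy $\pi$ has value $\rho=(1-\gamma)\mathbb E\sum_t\gamma^tr_t$, value functions $V^\pi,Q^\pi$, and discounted occupancy $d^\pi$. The dataset consists of $n$ i.i.d. tuples $(s_0,s,a,r,s')$. Here $(s,a)\sim d^{\mathcal D}$, the pair $(r,s')$ is drawn from the MDP, and $s_0$ is an independent initial state.

**Assumption 1 (Finite tuples).** States, actions and rewards take finitely many values. We label the possible tuples $0,\dots,m$, with probabilities $p_i>0$.

**Assumption 2 (Data coverage).** If $d^\pi(s,a)>0$, then $d^{\mathcal D}(s,a)>0$.

A distribution $p'$ on tuples defines an MDP, with a fixed prior at unobserved pairs. Let $F(p')$ be the value of $\pi$ in that MDP and $d^\pi_{p'}$ its occupancy. The DM estimate is $\hat y=F(\hat p)$, where $\hat p$ is the empirical distribution. Averaging the Bellman residual of $Q^\pi$ against $d^\pi_{p'}$ gives, for $p'$ near $p$,

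$$F(p')-\rho=w_0(p')+\sum_{x:\,d^\pi(x)>0}\theta_x(p')\,w_x(p'),\tag{1}$$

where $x$ ranges over state-action pairs and

$$w_0(p')=\mathbb E_{p'}[(1-\gamma)V^\pi(s_0)-\rho],\qquad \theta_x(p')=\frac{d^\pi_{p'}(x)/p'(x)}{d^\pi(x)/d^{\mathcal D}(x)},$$

$$w_x(p')=\frac{d^\pi(x)}{d^{\mathcal D}(x)}\,\mathbb E_{p'}\big[\mathbf 1\{(s,a)=x\}\,(r+\gamma V^\pi(s')-Q^\pi(x))\big].$$

The $w$'s are linear and vanish at $p$. Each $\theta_x$ is smooth, with $\theta_x(p)=1$. Write
$$w_0+\sum_xw_x=\sigma\sum_i\psi_ip'_i,\qquad \sum_ip_i\psi_i^2=1.$$
Thus $\sigma\psi$ is the influence function of DM.

**Assumption 3 (Nondegeneracy).** $\sigma>0$.

> **Algorithm 1** (Percentile bootstrap).
> **Inputs:** the data, a level $1-\alpha$, and $b$ such that $j=\alpha(b+1)/2$ is an integer.
> Draw $b$ resamples of size $n$ and sort their DM estimates as $\hat y_{(1)}\le\dots\le\hat y_{(b)}$.
> **Return** $I=[\hat y_{(j)},\hat y_{(b+1-j)})$.

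We call such $b$ *admissible*. We also admit $b=\infty$, which uses the exact bootstrap quantiles. Closing the interval can only increase coverage. The *coverage error* is
$$\Delta(n,b)=\Pr[\rho\in I]-(1-\alpha),$$
where the probability is over both data and resamples.

Let $U$ be the probability, given the data, that one resampled estimate is at most $\rho$. The interval covers when between $j$ and $b-j$ resamples have this property. As in [5], this gives

$$\Pr[\rho\in I]=\mathbb E\chi(U),\qquad\chi(u)=\Pr[\xi\le u]-\Pr[1-\xi\le u],\tag{2}$$

where $\xi\sim\mathrm{Beta}(j,b+1-j)$. For $b=\infty$ we have $\xi\equiv\alpha/2$. In both cases $\mathbb E\xi=\alpha/2$.

## 3 Investigating the Number of Resamples

Our first result bounds the error when $b$ is moderate.

**Theorem 1 (Accuracy with few resamples).** *Under Assumptions 1–3, for every $\alpha\in(0,1)$ there are $c,C>0$ such that*
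$$|\Delta(n,b)|\le C/n\qquad\text{for all }n\ge2\text{ and all admissible }b\le cn/\log n.$$
*The same holds for any functional $F$ on a finite alphabet, possibly depending on $n$, for which some $\psi$ with mean $0$ and variance $1$ under $p$ satisfies*
$$\Big|F(p')-\rho-\sigma\sum_i\psi_ip'_i\Big|\le C_0\sigma\big(\|p'-p\|^2+1/n\big)\quad\text{for }\|p'-p\|_\infty\le\tfrac12\min_ip_i.\tag{3}$$
*The constants depend only on $\alpha$, $\min_ip_i$ and $C_0$.*

*Proof.* (Sketch) Discreteness enters twice: the data are counts, and so is each resample. The first effect disappears because $\chi(U)$ is a polynomial in $\hat p$ that varies slowly on the scale of one count. The second persists at order $n^{-1/2}$. However, it merely roughens the boundary of the fixed set $\{F\le\rho\}$. This shifts both tails equally, and the shifts cancel. Appendix A.2 has the full proof. ∎

DM satisfies (3) by (1). So do the regularized DM of [11] with $\kappa=O(1/n)$, and $Q$-evaluation stopped after a large multiple of $\log n$ iterations.

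### 3.1 Too Many Resamples

The restriction on $b$ is needed throughout a broad class of MDPs.

**Theorem 2 (Inaccuracy with many resamples).** *Suppose Assumptions 1–3 hold. Suppose also that $\gamma$, the reward values, and the probabilities defining the MDP, $\pi$ and $d^{\mathcal D}$ are rational. Fix $\alpha_0>0$. For all but finitely many $\alpha\in[\alpha_0,1)$ there are $c>0$ and $C\ge1$ with the following property. For all large $n$ and every admissible $b\in[7Cn/\log n,\infty]$, there are sample sizes $n_\pm\in[n,n+C\sqrt n]$ such that*
$$\Delta(n_+,b)\ge c\,n^{-1/2}e^{-Cn/b},\qquad\Delta(n_-,b)\le-c\,n^{-1/2}e^{-Cn/b}.$$

*Proof.* (Sketch) The error oscillates in $n$. Curvature of $F$ damps the oscillation, and we must show that it never removes it. A stationary phase argument reduces this to a condition on the signature of the Hessian of $F$ along its level set. Identity (1) forces the signature to be $-1$, $0$ or $1$, which suffices. See Appendix A.3. ∎

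Throughout this range of $b$, the lower bound is at least $cn^{-9/14}$. For $b\ge n$ it has order $n^{-1/2}$.

### 3.2 Reflected Intervals

The algorithm of [11] reflects $I$ about the estimate and returns $2\hat y-I$. The resamples are then compared with a data-dependent threshold, and the cancellation behind Theorem 1 can fail.

Consider one state and two actions, each logged with probability $1/2$. The target policy plays the first action, whose reward is $\pm1$ with mean $\rho$. The second action has reward $0$. Theorem 1 holds uniformly over $|\rho|\le1/2$.

**Theorem 3 (Necessity of the percentile form).** *Fix $\alpha\in(0,1)$ and any finite admissible $b$. Let $\Delta'_n$ be the coverage error of $2\hat y-I$ in this problem when $\rho=n^{-1/2}$. Then*
$$\liminf_n\sqrt n\,\Delta'_n<0<\limsup_n\sqrt n\,\Delta'_n.$$

*Proof.* See Appendix A.4. ∎

### 3.3 Bounded Rewards

Suppose rewards are merely bounded, as in [11]. Round each logged reward once to the grid $\delta\mathbb Z$, independently and without bias. The result is an i.i.d. dataset satisfying Assumption 1, from an MDP with the same $\rho$. Theorem 1 therefore applies. The variance $\sigma^2$ grows by at most $\frac{\delta^2}4\sum_xd^\pi(x)^2/d^{\mathcal D}(x)$, which is arbitrarily small for small fixed $\delta$.

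## 4 Related Work

Bootstrapping DM was proposed in [7] and analyzed in [11]. Later work proves consistency for fitted $Q$-evaluation [8] and develops model-based resampling [20, 21]. We know of no earlier $O(1/n)$ guarantee for the percentile interval that covers all finite MDPs.

The closest statistical result is due to Hall [5]. For continuous data, he showed that percentile-$t$ intervals have error $O(1/n)$ uniformly in $b$. Theorem 2 shows that, for percentile intervals on counts, such uniformity fails. Lam [13] obtains $O(1/n)$ with very few resamples under Cramér's condition. Paul and Kuchibhotla [15] study validity with fixed $b$, and Wang et al. [22] compute exact coverage at fixed sample sizes.

For lattice data, the obstruction at order $n^{-1/2}$ is classical [18, 1], and Owen [14] notes how little is known about bootstrap coverage in this case. Existing remedies add external noise [19, 12], weaken the notion of accuracy [23], or impose Diophantine conditions. By the last route, Decrouez and Hall [2] reach $O(n^{-1+\delta})$ for sums of lattice means. Theorem 1 concerns the unmodified bootstrap, allows nonlinear statistics, and needs no such condition. Although finite $b$ is a form of randomization, Theorem 3 shows that this alone does not give the result.

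Our proofs borrow two ideas. Treating a bootstrap probability as the measure of a nearly flat region comes from the Gaussian analyses in [4, 17]. Spreading lattice masses over cells is the idea behind continuity correction [10].

## 5 A Worked Example

Take one state, one action, fair $\pm1$ rewards and $\alpha=0.05$. Put $x_0=\Phi^{-1}(0.975)$. The numbers below are leading terms from Appendix A.3, not simulations.

The error of the ideal bootstrap oscillates between about $\pm0.117/\sqrt n$. With $b$ resamples, the $k$-th harmonic of the oscillation is multiplied by $\exp(-35.2\,k^2n/b)$. At $n=400$, the first harmonic retains 87% of its size when $b\approx10^5$, and less than $10^{-6}$ of it when $b=999$.

The ideal BCa and ABC intervals do not help here. They are determined by the count, and their corrections move the endpoints by $O(1/n)$. By Lemma 2, such an interval has error
$$2\phi(x_0)\,n^{-1/2}(N_n-x_0\sqrt n)+O(1/n),$$
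where $N_n$ is the number of counts for which it covers. Since $N_n$ is an integer, this is not $o(n^{-1/2})$. This is the familiar binomial oscillation [1].

## 6 Conclusion

For tabular DM, the percentile interval has coverage error $O(1/n)$ with up to order $n/\log n$ resamples, and this threshold is sharp.

The results concern rates for a fixed tuple space. The constant in Theorem 1 can be large when some tuples are rare, and the constant $c$ in Theorem 2 can be very small. We do not improve the rate for one-sided bounds. We have not shown that the exceptional levels in Theorem 2 are absent, or that the rounding in Section 3.3 can be omitted.

## References

[1] L. Brown, T. Cai, A. DasGupta. Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.*, 2002.

[2] G. Decrouez, P. Hall. Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli*, 2013.

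[3] T. DiCiccio, B. Efron. Bootstrap confidence intervals. *Statist. Sci.*, 1996.

[4] B. Efron, R. Tibshirani. The problem of regions. *Ann. Statist.*, 1998.

[5] P. Hall. On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 1986.

[6] P. Hall. *The Bootstrap and Edgeworth Expansion*. Springer, 1992.

[7] J. Hanna, P. Stone, S. Niekum. Bootstrapping with models: Confidence intervals for off-policy evaluation. arXiv:1606.06126.

[8] B. Hao, X. Ji, Y. Duan, H. Lu, C. Szepesvári, M. Wang. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*, 2021.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] J. Kolassa, P. McCullagh. Edgeworth series for lattice distributions. *Ann. Statist.*, 1990.

[11] I. Kostrikov, O. Nachum. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609.

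[12] S. Lahiri. Bootstrapping the Studentized sample mean of lattice variables. *J. Multivariate Anal.*, 1993.

[13] H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.

[14] A. Owen. Better bootstrap t confidence intervals for the mean. arXiv:2508.10083.

[15] M. Paul, A. Kuchibhotla. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

[16] R.-D. Reiss. *Approximate Distributions of Order Statistics*. Springer, 1989.

[17] H. Shimodaira. Testing regions with nonsmooth boundaries via multiscale bootstrap. *J. Statist. Plann. Inference*, 2008.

[18] K. Singh. On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.*, 1981.

[19] W. Stevens. Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*, 1950.

[20] Z. Su, I. Banerjee, D. Klabjan. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.

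[21] W. Wang, Y. Li, X. Wu, B. Jing. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389.

[22] W. Wang, C. Yu, Z. Zhang. On the assessment of bootstrap intervals for samples of fixed size. arXiv:2402.09397.

[23] M. Woodroofe, M. Jhun. Singh's theorem in the lattice case. *Statist. Probab. Lett.*, 1989.

## A Proofs

Throughout, $n$ is large, $\varepsilon=n^{-1/2}$ and $\langle Z\rangle=1+|Z|$. The constant $C$ may change between occurrences. *Negligible* means smaller than every power of $1/n$. We write $\phi$ for the standard normal density in any dimension, and
$$\operatorname{saw}(t)=t-\lfloor t\rfloor-\tfrac12,$$
which has Fourier series $-\sum_{k\ge1}\sin(2\pi kt)/(\pi k)$.

### A.1 Local Expansions

Complete $1,\psi$ to an orthonormal basis $1,e_1=\psi,e_2,\dots,e_m$ of $L^2(p)$. For $Z=(z,Y)\in\mathbb R\times\mathbb R^{m-1}$, put
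$$Z(i)=\sum_lZ_le_l(i),\qquad p(Z)_i=p_i(1+\varepsilon Z(i)).$$
Empirical distributions correspond to points of the affine lattice $\Lambda=\{Z:np(Z)\in\mathbb Z^{m+1}\}$, of covolume $v=n^{-m/2}\prod_ip_i^{-1/2}$.

For real $Z$, let $\Pr_Z$ be the law of the coordinate $Z^*\in\Lambda$ of $n$ draws from $p(Z)$. The data have law $\Pr_0$. Given data $Z$, a resample has law $\Pr_Z$. Define
$$\mu_3=\sum_ip_i\psi_i^3,\qquad L(Z)=\tfrac12\sum_ip_i\psi_i^2Z(i),$$
$$P(Z,W)=\sum_ip_i\Big(\frac{W(i)^3}6+\frac{Z(i)W(i)^2}2\Big)-\frac12\sum_i\big(Z(i)+W(i)\big),$$
$$G_Z(Z+W)=\phi(W)\big(1+\varepsilon P(Z,W)\big).$$

**Lemma 1.** *For $|Z|\le\log^2n$,*
$$\sum_{Z'\in\Lambda}\big|\Pr\nolimits_Z[Z^*=Z']-vG_Z(Z')\big|\le C\varepsilon^2\langle Z\rangle^C.$$

*Proof.* Let $W=Z'-Z$. The terms with $|W|>n^{1/20}$ have negligible sum, by Hoeffding's inequality and Gaussian decay. For the other terms, Stirling's formula gives
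$$\Pr\nolimits_Z[Z^*=Z']=v(2\pi)^{-m/2}\prod_i(1+\varepsilon Z'(i))^{-1/2}\,e^{-n\,\mathrm{KL}(p(Z')\|p(Z))}\,(1+O(\varepsilon^2)).$$
Taylor expansion turns this into $v\phi(W)\exp\{\varepsilon P(Z,W)+O(\varepsilon^2\langle Z\rangle^4\langle W\rangle^4)\}$. Expand the exponential and sum. ∎

Tile $\mathbb R^m$ by the translates, centered at the points of $\Lambda$, of a centrally symmetric cell of diameter $O(\varepsilon)$. By default the cell is a unit cube in count coordinates. For $B\subset\Lambda$, let $\tilde B$ be the union of its cells.

Call $B$ *flat at level $x$* if it agrees with $\{z'\le x\}$ outside a slab $|z'-x|\le C\varepsilon\langle Y'\rangle^2$. Its *height* is
$$H_B(Y')=\varepsilon^{-1}\int\big(\mathbf 1_{\tilde B}(z',Y')-\mathbf 1\{z'\le x\}\big)\,dz'=O(\langle Y'\rangle^2).$$

**Lemma 2.** *Let $B$ be flat at level $x$, let $|Z|\le\log^2n$, and put $t=x-z$. With $Y^*$ standard normal in $\mathbb R^{m-1}$, and uniformly in $x$,*
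$$\Pr\nolimits_Z[Z^*\in B]=\Phi(t)+\varepsilon\phi(t)\Big[\mathbb EH_B(Y+Y^*)-tL(Z)-\frac{\mu_3}6(t^2-1)\Big]+O(\varepsilon^2\langle Z\rangle^C).$$

*Proof.* By central symmetry, $vG_Z(Z')$ differs from the integral of $G_Z$ over the cell of $Z'$ by at most $Cv\varepsilon^2\sup_{\rm cell}|\nabla^2G_Z|$. With Lemma 1, the probability is therefore $\int_{\tilde B}G_Z+O(\varepsilon^2\langle Z\rangle^C)$.

The set $\tilde B$ differs from the half-space only in a slab of width $O(\varepsilon\langle Y'\rangle^2)$. On that slab,
$$|G_Z(Z')-\phi(t)\phi(Y'-Y)|\le C\varepsilon\langle Z\rangle^C\langle Y'-Y\rangle^C\phi(Y'-Y).$$
This gives the height term.

For the half-space, let $W$ be standard normal. Given $W_1=s$, the variable $W(i)$ is normal with mean $s\psi_i$ and variance $1/p_i-1-\psi_i^2$. Hence
$$\mathbb E[P(Z,W)\mid W_1=s]=\mu_3(s^3-3s)/6+L(Z)(s^2-1).$$
Integrating against $\phi(s)$ over $s\le t$ gives the other terms. ∎

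Let $B_0\subset\Lambda$ equal $\{F(p(Z'))\le\rho\}$ for $|Z'|\le n^{1/10}$, and $\{z'\le0\}$ elsewhere. By (3), $B_0$ is flat at level $0$. Define
$$U(Z)=\Pr\nolimits_Z[F(p(Z^*))\le\rho],\qquad a(Y)=\mathbb EH_{B_0}(Y+Y^*)=O(\langle Y\rangle^2),$$
$$R(z,Y)=a(Y)+zL(0,Y)+\mu_3(2z^2+1)/6.\tag{4}$$
The function $a$ contains all the lattice effects of resampling. The key point is that it does not depend on $z$.

**Lemma 3.** *Suppose $|Z|\le\log^2n$ and $\Phi(-|x|)\ge n^{-3/4}$. Put $\zeta=C\varepsilon^2\langle x\rangle^C\langle Y\rangle^C/\phi(x)$. Then $U(Z)\ge\Phi(-x)$ holds if $z\le x+\varepsilon R(x,Y)-\zeta$, and fails if $z>x+\varepsilon R(x,Y)+\zeta$.*

*Proof.* Apply Lemma 2 to $B_0$, using $L(z,0)=\mu_3z/2$. This gives
$$U(Z)=\Phi(-z+\varepsilon R(Z))+e,\qquad |e|\le C\varepsilon^2\langle Z\rangle^C.$$
Since $e=o(\Phi(-|x|))$, the inequality $U(Z)\ge\Phi(-x)$ is equivalent to
$$z\le x+\varepsilon R(Z)+O(|e|/\phi(x)).$$
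Both corrections are $O(n^{-1/4}\log^Cn)$, so only the range $|z-x|\le1$ needs attention. There $\langle Z\rangle\le C\langle x\rangle\langle Y\rangle$ and $|\partial_zR|\le C\langle x\rangle\langle Y\rangle$. Replacing $R(Z)$ by $R(x,Y)$ thus moves the threshold by $O(\varepsilon^2\langle x\rangle^C\langle Y\rangle^C)$. ∎

### A.2 Proof of Theorem 1

Small $n$ are absorbed into $C$.

**Step 1: Replacing the data lattice by a continuum.** Use the coordinates $u_i=\sqrt n(p(Z)_i-p_i)$, $1\le i\le m$. They are linear in $Z$, and in them $\Lambda$ is a translate of $\varepsilon\mathbb Z^m$.

Put $\ell=\lceil\log n\rceil$. Define a cutoff $\omega$ by convolving the indicator of $[-2\ell,2\ell]^m$ with $\ell$ uniform densities and one smooth density, all on $[-\frac12,\frac12]^m$. Then $\omega=1$ on $[-\ell,\ell]^m$, it vanishes outside $[-3\ell,3\ell]^m$, and $|\partial_i^k\omega|\le2^k$ for $k\le\ell$.

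Set $f=\omega\,G_0\,\chi(U)$. By (2) and Lemma 1,
$$\Pr[\rho\in I]=v\sum_\Lambda f+O(1/n).$$

Now $\chi(U(Z))$ is the probability of a fixed event concerning $nb$ independent draws from $p(Z)$. It is therefore a polynomial in $u$, and at complex $u$ its modulus is at most $(\sum_i|p(Z)_i|)^{nb}$.

When $|\operatorname{Re}u|_\infty\le3\ell+1$, the real parts of the $p(Z)_i$ are bounded below and sum to one. So $\sum_i|p(Z)_i|\le1+C|\operatorname{Im}u|^2/n$, and
$$|\chi(U)|\le\exp(Cb|\operatorname{Im}u|^2).$$
Also $|G_0|\le C$ for $|\operatorname{Im}u|\le1$. Cauchy's estimate with radius $\sqrt{\ell/(b+\ell)}$, followed by Leibniz's rule, gives
$$|\partial_i^\ell f|\le\big(C_1\sqrt{\ell(b+\ell)}\big)^\ell.$$

Apply Poisson summation, and integrate each Fourier coefficient by parts $\ell$ times:
$$\Big|v\sum_\Lambda f-\int f\,dZ\Big|\le C\ell^m\sum_{k\in\mathbb Z^m\setminus0}\Big(\frac{C_1\sqrt{\ell(b+\ell)/n}}{|k|_\infty}\Big)^\ell.$$
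If $b\le cn/\log n$ with $c$ small, the numerator is at most $e^{-2}$. The right side is then $O(\ell^mn^{-2})$.

**Step 2: Cancellation between the tails.** Let
$$J(x)=\int\omega\,G_0\,\mathbf 1\{U\ge\Phi(-x)\}\,dZ,\qquad X=\Phi^{-1}(1-\xi).$$
By (2), $\int f=\mathbb E[J(X)-J(-X)]$.

Suppose $\Phi(-|x|)\ge n^{-3/4}$. In the range left undecided by Lemma 3 we have $\phi(z)\le C\phi(x)$. That range therefore has mass $O(\varepsilon^2\langle x\rangle^C)$. Integrate $G_0$ over $\{z\le x+\varepsilon R(x,Y)\}$, using the half-space integral from Lemma 2 and $\mathbb EL(0,Y^*)=0$:
$$J(x)=\Phi(x)+\varepsilon\phi(x)\Big[\mathbb Ea(Y^*)+\frac{\mu_3}6(x^2+2)\Big]+O(\varepsilon^2\langle x\rangle^C).$$
The middle term is even in $x$. Consequently
$$J(x)-J(-x)=2\Phi(x)-1+O(\varepsilon^2\langle x\rangle^C).$$
For the remaining $x$, the same formula holds with error $O(\varepsilon)$. Indeed $\omega G_0\ge0$, so $J$ is monotone and lies between $0$ and $1+O(1/n)$.

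Finally, Markov's inequality for a binomial variable gives
$$\Pr[1-\xi\le s]\le\Pr[\xi\le s]\le bs/j\le2s/\alpha.$$
So $\mathbb E\langle X\rangle^C$ is bounded uniformly in $b$, and the remaining $x$ have probability $O(n^{-3/4})$. Since $\mathbb E[2\Phi(X)-1]=1-\alpha$, we obtain $\int f=1-\alpha+O(1/n)$. ∎

### A.3 Proof of Theorem 2

The values $\sigma\psi_i$ are rational. Let $h>0$ generate the additive group spanned by the differences $\psi_i-\psi_0$. Restrict $n$ to multiples of a fixed integer, so that $n\psi_0\in h\mathbb Z$. Then $\Lambda$ consists of the layers $z=\varepsilon hk$, $k\in\mathbb Z$, and the layers are translates of one another.

We now use brick-shaped cells. Each is the product of $[-\varepsilon h/2,\varepsilon h/2)$ and a centered cell of the layer.

Write
$$\sqrt n\,(F(p(Z))-\rho)/\sigma=z+\varepsilon Q(Z)+O(\varepsilon^2|Z|^3),$$
where $Q$ is a quadratic form. Set $q(Y)=-Q(0,Y)/h$.

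**Lemma 4.** *The numbers of positive and negative eigenvalues of $q$ differ by at most one. If $q\equiv0$, then $F-\rho$ has the same sign as $z$ near $p$.*

*Proof.* Let $K\ge1$ be the number of forms $w_0,w_x$ in (1) that are not identically zero. They integrate $p'$ against mutually orthogonal, mean-zero functions, so they are linearly independent. Their sum is proportional to $z$. Moreover, $Q$ is a positive multiple of $\sum_xw_x\,d\theta_x$, where $d\theta_x$ is the differential at $p$.

If $K=1$, then (1) shows that $F-\rho$ has the sign of $z$, and $q\equiv0$.

Let $K\ge2$. In the hyperplane $z=0$, the form $Q$ vanishes on $\{w=0\}$, which has codimension $K-1$. So $q$ has at most $K-1$ eigenvalues of each sign.

For a lower bound, multiply the mass of the tuples at each pair $x$ by $1+u_x$, where $\sum_xd^{\mathcal D}(x)u_x=0$. This leaves the induced MDP unchanged. Along such directions $w=0$ and $d\theta_x=-u_x$. They therefore form a subspace on which $Q$ vanishes. The bilinear form of $Q$ pairs this subspace with the hyperplane through a multiple of $\sum_xu_xw_x$. If that pairing has rank $r$, then $q$ contains $r$ hyperbolic planes, and has at least $r$ eigenvalues of each sign.

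A vector $w$ is annihilated by all $u$ only if $(w_x)_x$, extended by zero, is proportional to $d^{\mathcal D}$. Hence $r\ge K-2$.

Suppose a nonzero annihilated vector exists. Then every logged pair contributes to $K$, and so does $w_0=-\sum_xw_x$. A nonzero $w_0$ requires two initial states, and hence two logged pairs. So $K\ge3$ in this case.

Thus $r\ge\max(K-2,1)$, which proves both claims. ∎

Define
$$g(Y)=\mathbb E\lfloor q(Y+Y^*)\rfloor+\tfrac12,\qquad f_x(Y)=g(Y)+\frac{xL(0,Y)+\mu_3(2x^2+1)/6}{h},$$
$$A_k(x)=\mathbb E\cos(2\pi kf_x(Y^*)).$$

**Lemma 5.** *For some $k\ge1$, the function $A_k$ has finitely many zeros in every bounded interval.*

*Proof.* Each $A_k$ is entire, so it suffices to find $k$ with $A_k(0)\ne0$. Put $\nu=f_0(0)$. If $q\equiv0$, then $A_k(0)=\cos2\pi k\nu$, which cannot vanish for both $k=1$ and $k=2$.

Otherwise, rotate so that $q=\sum_{i\le r}\lambda_iY_i^2$ with all $\lambda_i\ne0$. We regard $g$ as a function of these $r$ coordinates. It is even in each of them.

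With the other coordinates fixed, $\lfloor\lambda_is^2+\text{const}\rfloor$ equals, for almost every $s$, a constant plus $\operatorname{sgn}(\lambda_i)\sum_l\mathbf 1\{|s|>t_l\}$, with thresholds $t_l>0$. For a standard normal $N$,
$$\frac d{dy}\Pr[|y+N|>t]=2\phi(t)e^{-y^2/2}\sinh(ty).$$
It follows that $\partial_ig$ has the sign of $\lambda_iY_i$, and that $\partial_i^2g(0)$ has the sign of $\lambda_i$. The origin is thus the only critical point of $g$. It is nondegenerate and has the same signature $\varsigma$ as $q$.

The function $g-q$ is a constant plus the Gaussian convolution of a bounded function, so all its derivatives are bounded. Hence $|\nabla g|$ is bounded below away from the origin. Integration by parts shows that this region contributes less than any power of $1/k$ to $\mathbb Ee^{2\pi ikf_0(Y^*)}$. Near the origin, stationary phase [9, Theorem 7.7.5] gives
$$\mathbb Ee^{2\pi ikf_0(Y^*)}=c_1k^{-r/2}\big(e^{2\pi ik\nu+i\pi\varsigma/4}+o(1)\big),\qquad c_1>0.$$
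Let $k\to\infty$ along a sequence with $k\nu\to0$ modulo one. Lemma 4 gives $\cos(\pi\varsigma/4)\ge1/\sqrt2$, so $A_k(0)>0$ eventually. ∎

Fix this $k$. Let $x_0=\Phi^{-1}(1-\alpha/2)$, and assume $A_k(x_0)\ne0$. This excludes finitely many $\alpha\in[\alpha_0,1)$. Put $\eta=n^{-1/6}$.

**Step 1: The resampling lattice.** We claim that $a(Y)=hg(Y)+O(\eta)$ for $|Y|\le\log n$.

If $q\equiv0$, Lemma 4 gives $H_{B_0}\equiv h/2$, and the claim follows.

Otherwise, let $|Y'|\le2\log n$. Consider a brick over $Y'$ that lies in layer $l$ and meets the slab of $B_0$. It belongs to $\tilde B_0$ exactly when $l\le q(Y')+O(\varepsilon\log^3n)$. So
$$H_{B_0}(Y')=h\big(\lfloor q(Y')\rfloor+\tfrac12\big),$$
unless $q(Y')$ is within $\delta=C\varepsilon\log^3n$ of an integer. In that case the discrepancy is at most $h$.

For fixed $\lambda\ne0$, the set of $s$ for which $\lambda s^2+\text{const}$ is within $\delta$ of an integer has measure $O(\sqrt\delta)$ in every unit interval. Conditioning on all but one coordinate of $Y+Y^*$ therefore bounds the exceptional probability by $O(\sqrt\delta)=O(\eta)$. This proves the claim.

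**Step 2: The data lattice.** Let $|x-x_0|\le n^{-1/3}$ and $y=x\sqrt n/h$. Apply Lemma 3, formula (4) and Step 1. Outside a negligible event, $\{U\ge\Phi(-x)\}$ lies between the two flat sets
$$\{Z\in\Lambda:\ z\le x+\varepsilon h(f_{x_0}(Y)\pm C\eta)\}.$$
For $|Y'|\le\log n$, the heights of these sets lie between the two values
$$h\big(\lfloor y+f_{x_0}(Y')\pm C\eta\rfloor+\tfrac12-y\big).$$

The same argument applies at $-x$. Since $f_{-x_0}(Y)=f_{x_0}(-Y)$, the variables $f_{\pm x_0}(Y^*)$ have the same law. Define the bounded, 1-periodic function
$$\Psi(y)=\mathbb E\big[\lfloor y+f_{x_0}(Y^*)\rfloor-\lfloor-y+f_{x_0}(Y^*)\rfloor\big]-2y.$$
Its Fourier series is $\sum_{l\ge1}\frac{2A_l(x_0)}{\pi l}\sin2\pi ly$, and $\Psi(y)+2y$ is nondecreasing.

Apply Lemma 2 with $Z=0$ at both levels and subtract:
$$\Psi(y-C\eta)-C\eta\ \le\ \frac{\Pr[\Phi(-x)\le U<\Phi(x)]-(2\Phi(x)-1)}{\varepsilon h\phi(x_0)}\ \le\ \Psi(y+C\eta)+C\eta.\tag{5}$$

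**Step 3: Averaging over the Monte Carlo noise.** By (2), $\Delta(n,b)$ is the expectation of the numerator in (5) at $x=X=\Phi^{-1}(1-\xi)$.

For finite $b\ge n/\log n$, the variable $X$ is a central order statistic of $b$ standard normals. The event $|X-x_0|>n^{-1/3}$ is negligible by Hoeffding's inequality. Moreover, $\sqrt b(X-x_0)$ is within $O(b^{-1/2})$ in total variation of $N(0,\tau^2)$, where
$$\tau^2=\frac{(\alpha/2)(1-\alpha/2)}{\phi(x_0)^2};$$
see [16, Section 4.1].

Let $\bar\Psi$ be the convolution of $\Psi$ with $N(0,\tau^2n/(h^2b))$. For $b=\infty$, put $\bar\Psi=\Psi$. Take an allowed sample size $n'\in[n,n+C\sqrt n]$, and put $y'=x_0\sqrt{n'}/h$. On the event $|X-x_0|\le n^{-1/3}$,
$$X\sqrt{n'}/h=y'+(X-x_0)\sqrt n/h+O(n^{-1/3}).$$
Averaging (5) therefore gives
$$\bar\Psi(y'-C\eta)-C\eta\ \le\ \frac{\sqrt{n'}\,\Delta(n',b)}{h\phi(x_0)}\ \le\ \bar\Psi(y'+C\eta)+C\eta.$$

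As $n'$ varies, $y'$ crosses a full period in steps of size $O(\varepsilon)$. Since $\bar\Psi(y)+2y$ is nondecreasing, the middle quantity takes a value of at least $\sup\bar\Psi-C\eta$. It also takes a value of at most $\inf\bar\Psi+C\eta$.

The function $\bar\Psi$ is odd. So $\sup\bar\Psi$ and $-\inf\bar\Psi$ are both at least half the modulus of its $k$-th sine coefficient, that is, at least
$$\frac{|A_k(x_0)|}{\pi k}\exp\Big(-\frac{2\pi^2k^2\tau^2}{h^2}\cdot\frac nb\Big).$$
Choose the constant $C$ of the theorem to be at least $2\pi^2k^2\tau^2/h^2$. When $b\ge7Cn/\log n$, we have $e^{-Cn/b}\ge n^{-1/7}$, which dominates $\eta$. ∎

### A.4 Proof of Theorem 3

Let $M$ be the number of tuples with the first action and $S$ the sum of their rewards, so that $\hat y=S/M$. Let $M^*$ be the corresponding count in a resample. Put
$$W=\sqrt M(\hat y-\rho),\qquad Y=\varepsilon(2M-n),\qquad Y^*=2\varepsilon(M^*-M).$$
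These converge jointly to independent standard normals. By the local limit theorem, the parity of $M^*$ is asymptotically uniform and independent of them. We discard the negligible events on which $M$ or $M^*$ is below $n/4$, or $|\hat y|>1/2$.

The reflected interval has coverage $\mathbb E\chi(U')$, where $U'$ is the conditional probability that a resampled estimate is at most $2\hat y-\rho$. Given $M^*$, this is the probability that
$$\mathrm{Bin}\big(M^*,\tfrac{1+\hat y}2\big)\le t,\qquad t=M^*(1+2\hat y-\rho)/2.$$

Apply Lemma 2 with $m=1$ to this binomial. Its skewness is $O(|\hat y|)=O(\varepsilon\langle W\rangle)$. The standardized threshold is $W\sqrt{M^*/M}\,(1+O(\hat y^2))$. Given the data, $M^*/M$ has mean $1$ and variance $O(1/n)$. Writing $\mathbb E^*$ for conditional expectation, we obtain
$$U'=\Phi(W)-2\sqrt2\,\varepsilon\,\phi(W)\,\mathbb E^*\operatorname{saw}(t)+o(\varepsilon)\quad\text{in }L^2.$$

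Given $M$, the variable $W$ is a normalized sum of bounded terms with variance $1-1/n$ and third moment $O(\varepsilon)$. Lindeberg replacement, with a fourth-order Taylor expansion, gives $\mathbb E\chi(\Phi(W))=1-\alpha+O(1/n)$. Since $\chi$ is a fixed polynomial,
$$\sqrt n\,\Delta'_n=-2\sqrt2\;\mathbb E\big[\chi'(\Phi(W))\,\phi(W)\operatorname{saw}(t)\big]+o(1).$$

Substituting $\rho=\varepsilon$ and $\hat y=\varepsilon(1+\sqrt2W+o_P(1))$ gives
$$t=S+\frac{M^*+\Theta}2+o_P(1),\qquad\Theta=\Big(\sqrt2W+\frac12\Big)Y^*-\frac Y2-\frac{\sqrt n}2.$$
The integer $S$ does not affect $\operatorname{saw}(t)$. Averaging over the parity of $M^*$ replaces $\operatorname{saw}(t)$ by $\frac12\operatorname{saw}(\Theta)$, because $\operatorname{saw}(u)+\operatorname{saw}(u+\frac12)=\operatorname{saw}(2u)$.

Take a subsequence along which $\sqrt n/2\to y$ modulo one. Every $y$ arises in this way. Given $W$, the limit of $\Theta$ modulo one is normal with mean $-y$ and variance
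$$V(W)=(\sqrt2W+\tfrac12)^2+\tfrac14.$$
Therefore, with $W$ now standard normal,
$$\sqrt n\,\Delta'_n\to-\sqrt2\sum_{k\ge1}\frac{c_k\sin2\pi ky}{\pi k},\qquad c_k=\mathbb E\big[\chi'(\Phi(W))\,\phi(W)\,e^{-2\pi^2k^2V(W)}\big].$$

Let $\beta$ be the density of $\xi$, so that $\chi'(u)=\beta(u)-\beta(1-u)$. Since $j<b+1-j$, the function $\chi'(\Phi(w))$ is odd and positive for $w<0$. Also $V(-w)<V(w)$ for $w>0$. Hence every $c_k$ is positive. The limit is thus a nonzero odd function of $y$, and takes both signs. ∎
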